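# Minimax Error of the Loadings for the Intercept Case with Pervasive Group Effects

Claude

*Autonomous unpublished manuscript*

## 1 No Sparsity Constraint

Each of $K$ categories supplies $n$ independent observations from $\mathcal N_p(0,\Omega_k^{-1})$. The precision matrices follow the model of Hu (2021),

$$
\Omega_k=\Theta_0+\sum_{r=1}^R u_{kr}\Theta_r,\qquad \|u_{\cdot r}\|_2=1,\quad \sum_{k=1}^K u_{kr}=0,\quad u_{kr}=0\ \text{ for } k\notin I_r, \tag{1}
$$

where the groups $I_1,\dots,I_R$ partition $[K]$. The groups, their number, the loadings $U=(u_{kr})$, the intercept $\Theta_0$ and the networks $\Theta_r$ are all unknown. We ask how well the loadings and the groups can be recovered, including when there are too few observations to estimate the networks.

**Notations.**

1. Write $N=nK$ and $\Sigma_k=\Omega_k^{-1}$. The operator norm is $\|\cdot\|$. Put $\tau(W)=\operatorname{tr}(W)/p$ and $\|W\|_\tau=\|W\|_F/\sqrt p$.
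2. For a set $A$ of categories, $M_A$ is the average of $\Sigma_k$ over $A$, and $S_A$ is the pooled sample covariance.
3. Fix $\kappa\ge2$ and $0<\delta\le\delta_0$, where $\delta_0$ is a small absolute constant. The class $\mathcal P$ consists of the models (1), with any $R\geq 1$, that satisfy:
   - (A1) *Bounded spectra.* All eigenvalues of every $\Omega_k$ lie in $[1/\kappa,\kappa]$.
   - (A2) *Pervasive effects.* $K^{-1}\sum_{k\in I_r}\|\Omega_k-\Theta_0\|_\tau^2\ge\delta^2$ for every $r$.
   - (A3) *Separation.* $\|\Omega_k-\Theta_0-t\Theta_r\|_\tau\ge\delta$ for all $r$, $k\notin I_r$ and $t\in\mathbb R$.
4. Let $\operatorname{dist}(\hat U,U)$ be the Frobenius distance, minimized over signs and permutations of the columns after padding with zero columns. The minimax error $\mathcal E$ is the infimum of those $\epsilon$ for which some estimator has $P(\operatorname{dist}(\hat U,U)\le\epsilon)\ge0.9$ throughout $\mathcal P$.
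5. Condition (S) means that $n\ge\log^3p$, $3\le K\le p^{10}$ and $p\ge p_0(\kappa,\delta)$. Positive constants $c,C$ depend at most on $\kappa,\delta$ and may change from line to line. Constants $c_\kappa,C_\kappa$ depend only on $\kappa$.

**Theorem 1.** *Assume (S), and put $\Lambda=\log p/\log(2+p/N)$. There is a constant $C_0=C_0(\kappa,\delta)$ such that the minimax error over $\mathcal P$ satisfies the following.*

*(a) If $N\ge C_0p$, then*
$$\frac{c}{\sqrt{np}}\le\mathcal E\le\frac{C}{\sqrt{np}},$$
*and the upper bound is attained in polynomial time, with no initial estimate.*

*(b) If $N\le C_0p$, then*
$$e^{-C\Lambda}\le\mathcal E\le Ce^{-c\Lambda}.$$

**Theorem 2.** *Assume (S).*

*(a) If $N\ge p^{1-c_\kappa/\log(1/\delta)}$, a polynomial-time procedure recovers $R$ and all groups exactly, with probability tending to one as $p\to\infty$, uniformly over $\mathcal P$.*

*(b) There is an absolute constant $C_1$ with the following property. If $6$ divides $K$ and $N\le p^{1-C_1/\log(1/\delta)}$, then every procedure misclassifies at least $K/6$ categories with probability at least $0.4$ under some member of $\mathcal P$ with $R=2$.*

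**Remark 1.** For local minimizers of the sparse likelihood, Hu (2021) gives entrywise loading errors of order $\sqrt{s_r\log p/n}$ and $\sqrt{p^2\log p/n}$, where $s_r$ bounds $\|\Theta_r\|_0$. That note does not assume (A2) or (A3). It proposes that squared error should be degrees of freedom divided by sample size, and leaves the sharp loading bound open.

On $\mathcal P$ we have $s_r\ge cp$, so those bounds need at least order $p\log p$ observations *per category*. Theorem 1 shows that order $p$ observations *in total* give squared error $K/(nKp)$. This is the rate available when the line containing the precision matrices is known. Below that sample size the heuristic fails. Under (S), the loadings can be estimated consistently over $\mathcal P$ if and only if $N\ge p^{1-o(1)}$, and at a rate polynomial in $p$ if and only if $N\gtrsim p$. We do not determine the constants in the exponent of (b).

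**Remark 2.** The difficulty comes from combining free loadings with an unknown intercept. If the categories in a group shared one precision matrix, Step 1 below would find the separated groups with $n\ge\log^3p$. With one group and a known intercept, $n\to\infty$ suffices for consistency in every dimension (Section 3). Section 2 treats sparse networks.

**Remark 3.** Existing analyses of related precision matrices estimate the matrices themselves. They use sparsity (Guo et al., 2011; Lee and Liu, 2015; Saegusa and Shojaie, 2016; Hao et al., 2018) or a shared linear structure (Soloveychik and Wiesel, 2015). We know of no earlier minimax result for the loadings in (1).

The closest work in method is by Kong and Valiant (2017, 2018). We borrow their cycle statistics and their use of polynomial approximation to an inverse covariance. Step 1 uses distance estimates like those of Li and Chen (2012), and Step 2 uses the score matching criterion of Hyvärinen (2005). Identity (4) is a property of the divided-difference matrices of Löwner (1934). The key to Theorem 1(a) is that this identity survives the bias of an inverted sample covariance exactly.

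Lower bounds by moment matching go back at least to Lepski et al. (1999), and Chételat and Wells (2019) found a related hierarchy of regimes for Wishart matrices. Our lower bounds rest on two statements about several noncommuting covariances, Lemmas 2 and 3. The lemmas are proved at the end of the paper.

*Proof of the upper bounds in Theorems 1 and 2.* Split each category's observations into six parts of size $n'=\lfloor n/6\rfloor$. Each step uses fresh parts and is analyzed conditionally on the earlier ones. "With high probability" means with probability tending to one, uniformly over $\mathcal P$.

If $f$ is a polynomial of degree at most $2j$ in Gaussian variables, hypercontractivity (Janson, 1997, Theorem 5.10) gives

$$
P\big(|f-Ef|>\lambda t^j\operatorname{sd}(f)\big)\le\lambda^{-t},\qquad t\ge2,\ \lambda>0. \tag{2}
$$

Within group $r$, put $\Theta=\Theta_r/\|\Theta_r\|_\tau$ and write $\Omega_k=\Theta_0+v_k\Theta$. The intercept is the average of all $\Omega_k$, so its spectrum also lies in $[1/\kappa,\kappa]$. Hence

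$$|v_k|\le\kappa,\qquad \sum_{k\in I_r}v_k=0,\qquad \sum_{k\in I_r}v_k^2\ge\delta^2K,$$

and $R\le\kappa^2/\delta^2$. Put $\gamma=\delta^2/(4\kappa)$. The positive and the negative parts of $v$ each sum to at least $2\gamma K$. So each group has at least $\gamma K/\kappa$ members with $v_k\ge\gamma$, and at least $\gamma K/\kappa$ with $v_k\le-\gamma$.

Let $\eta$ be a small constant. For Theorem 2 take $\eta=c_\kappa\delta^3$; for Theorem 1 it may be smaller. Up to the end of Step 5, only constants written $c_\eta,C_\eta$ depend on $\eta$.

*Step 1: bins.* Expand $\|\Sigma_k-\Sigma_l\|_\tau^2$ into traces and estimate them by Lemma 1. The bias and standard deviation are at most $C(1/n+1/p)$. Apply (2) with $j=2$, $\lambda=e$ and $t=25\log p$. With high probability all these estimates are accurate to $\eta^2/4$.

Repeatedly choose an unassigned category as a center. Its bin consists of itself and all unassigned categories at estimated squared distance at most $\eta^2/2$. In the distance $\|\Sigma_k-\Sigma_l\|_\tau$, bins have radius at most $\eta$ and centers are at least $\eta/2$ apart.

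Distances between covariances and between precisions agree within a factor $\kappa^2$. By (A3), each bin therefore lies in one group, and $v$ varies by at most $2\kappa^2\eta$ on it. Each group lies on a segment of length at most $2\kappa$, so the number $J$ of bins is at most $C_\eta$.

Call a bin *heavy* if it has at least $\eta K/J$ members. The other bins together contain at most $\eta K<\gamma K/\kappa$ categories. Each group thus has a heavy bin $A^+$ with a member satisfying $v_k\ge\gamma$, and a heavy bin $A^-$ with a member satisfying $v_k\le-\gamma$.

*Step 2: groups.* Define
$$q_m(x)=\kappa^{-1}\sum_{i=0}^{m-1}(1-x/\kappa)^i .$$
Its coefficients have absolute sum at most $2^m$, and $|q_m(x)-1/x|\le\kappa(1-\kappa^{-2})^m$ on $[1/\kappa,\kappa]$. Choose $m_0\le C_\kappa\log(1/\eta)$ to make this error at most $\eta$. For heavy bins $A$ and $|t|\le\kappa/\gamma$, set

$$W_A=q_{m_0}(M_A),\qquad W_0=\sum_{A\text{ heavy}}\frac{|A|}{K}W_A,\qquad W_{A,t}=W_0+t(W_A-W_0).$$

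For $a\in A$, both $\|W_A-\Omega_a\|_\tau$ and $\|W_0-\Theta_0\|_\tau$ are at most $C_\kappa\eta$. Thus $W_{A,t}$ is within $\zeta=C_\kappa\eta/\gamma$ of $\Theta_0+t(\Omega_a-\Theta_0)$. Consider

$$\mathcal J_k(W)=\tau(W\Sigma_kW)-2\tau(W)=\tau\big((W-\Omega_k)\Sigma_k(W-\Omega_k)\big)-\tau(\Omega_k),$$

and let $s_{kA}=\min_{|t|\le\kappa/\gamma}\mathcal J_k(W_{A,t})$. The quantity $s_{kA}+\tau(\Omega_k)$ is nonnegative. It is at most $\kappa\zeta^2\le\delta^2/(8\kappa)$ when $A$ is the bin $A^+$ of the group of $k$. By (A3), it is at least $(\delta-\zeta)^2/\kappa\ge\delta^2/(2\kappa)$ when $A$ belongs to another group.

The coefficients of the quadratic $t\mapsto\mathcal J_k(W_{A,t})$ are combinations of traces. Each trace has at most one factor $\Sigma_k$ and at most $2m_0$ factors $M_{A'}$ with $A'$ heavy. Lemma 1 estimates them with bias at most $C_\eta/N$ and standard deviation at most $C_\eta p^{-1/2}(1+p/N)^{m_0}$.

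Suppose $N\ge p^{1-1/(4m_0)}$. Then (2), with $\lambda=p^{1/16}$ and $t=200$, shows that all $s_{kA}$ are estimated with error $o(1)$, with high probability. Join $k$ to $A$ when $\hat s_{kA}\le\min_{A'}\hat s_{kA'}+\delta^2/(4\kappa)$. Every category is joined to the bin $A^+$ of its own group and to no bin of another group. The connected components therefore give the groups. This proves Theorem 2(a).

*Step 3: a three-point identity.* Fix a group. Let $A,B$ be its two heavy bins whose centers have the largest estimated distance. Comparing with $A^\pm$, and changing the sign of $\Theta$ if necessary, we get $v_b-v_a\ge c$ for all $a\in A$ and $b\in B$.

Diagonalize $\Theta_0^{-1/2}\Theta\Theta_0^{-1/2}=O\operatorname{diag}(\lambda_i)O^\top$ and put $F=\Theta_0^{-1/2}O$. Then

$$\Sigma_k=F\operatorname{diag}\Big(\frac1{1+v_k\lambda_i}\Big)F^\top.$$

The numbers $1+v_k\lambda_i$ and $p^{-1}\sum_i\lambda_i^2$ lie in $[\kappa^{-2},\kappa^2]$.

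Call $P$ *aligned* if $F^\top PF=\operatorname{diag}(\pi_i)$ with $c\le\pi_i\le C$. For example, $M_A^{-1}$ is aligned. For aligned $P$ and any matrix $H$, put $h_i=(F^\top HF)_{ii}$ and

$$G_{kl}=\tau(\Sigma_kP\Sigma_lH)=\frac1p\sum_i\frac{\pi_ih_i}{(1+v_k\lambda_i)(1+v_l\lambda_i)}.$$

For any three members $k,a,b$ of the group,

$$
G_{kb}-G_{ka}=(v_b-v_a)T_{kab},\qquad T_{kab}=-\frac1p\sum_i\frac{\pi_ih_i\lambda_i}{(1+v_k\lambda_i)(1+v_a\lambda_i)(1+v_b\lambda_i)}. \tag{3}
$$

Since $T$ is symmetric in its three indices,

$$
(v_k-v_a)(G_{kb}-G_{ka})=(v_b-v_a)(G_{kb}-G_{ab}). \tag{4}
$$

We shall use matrices $H$ with $\|H\|\le C$ and $\|H-(M_A^{-1}-M_B^{-1})\|_\tau\le C\eta$. Such an $H$ is within $C\eta$ of $-\theta\Theta$ in $\|\cdot\|_\tau$, for some $\theta\in[c,C]$. For $H=-\theta\Theta$ we have $h_i=-\theta\lambda_i$. Cauchy–Schwarz therefore gives, for small $\eta$,

$$c\le T_{kab}\le C\quad\text{for all triples in the group}. \tag{5}$$

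It remains to estimate an affine image $x^*$ of $v$ whose slope lies in $[c,C]$. Indeed, if $\|\hat x-x^*\|_2\le\epsilon\sqrt K$, then centering and normalizing $\hat x$ gives $\pm u_{\cdot r}$ with error at most $C\epsilon$, by (A2).

*Step 4: the upper bound in Theorem 1(b).* We may assume that $\Lambda$ exceeds a large constant, since otherwise $\hat U=0$ suffices. In particular, Step 2 applies. Take $P=M_A^{-1}$ and $H=M_A^{-1}-M_B^{-1}$. For subsets $X,Y$ of the group, the average of $G_{kl}$ over $X\times Y$ is $G_{XY}=\tau(M_XPM_YH)$.

Put $m=\lfloor c_\eta\Lambda\rfloor$ and $\epsilon=(1-\kappa^{-2})^m+p^{-1/8}$. Replacing each inverse by $q_m$ changes $G_{XY}$ by at most $C\epsilon$. If $|Y|\ge c_\eta\epsilon K$, Lemma 1 estimates the resulting polynomial with

$$|\text{bias}|\le\frac{C_\eta^m}{\epsilon N},\qquad \text{sd}\le\frac{C_\eta^m(1+p/N)^{m+1}}{\sqrt{\epsilon p}}.$$

Choose the constant in $m$ so small that $200^{2m+2}C_\eta^m(1+p/N)^{m+1}\le p^{1/8}$. By (2), with $\lambda=p^{1/16}$ and $t=200$, any $CK$ such quantities $G_{XY}$ are estimated within $C\epsilon$ with high probability.

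First estimate $G_{kB}$ for all $k\in A\cup B$. The estimates lie in a bounded interval, which we cut into pieces of length $\epsilon$. Let $A'$ be the largest set of members of $A$ whose estimates fall in one piece, and define $B'\subset B$ likewise. Both sets have at least $c_\eta\epsilon K$ members. By (3) and (5), $v$ varies by at most $C\epsilon$ on each.

From a fresh part of the data, compute

$$\hat x_k=\frac{\hat G_{kB'}-\hat G_{A'B'}}{\hat G_{kB'}-\hat G_{kA'}}.$$

Fix $a\in A'$ and $b\in B'$. By (3)–(5), the denominator is at least $c$, and $\hat x_k$ is within $C\epsilon$ of $(v_k-v_a)/(v_b-v_a)$ for every $k$ in the group. Since $\Lambda\le\log_2p$, we have $\epsilon\le Ce^{-c_\eta\Lambda}$, as required.

*Step 5: the upper bound in Theorem 1(a).* Choose $C_0$ so that each heavy bin has at least $p/\eta^2$ observations in each part. The usual net and Bernstein argument gives $\|S_A-M_A\|\le C\eta$ with high probability, and likewise for $B$.

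Compute $H=S_A^{-1}-S_B^{-1}$ from part 3 and condition on it. With high probability it meets the requirements of Step 3. Compute $\hat P=S_A^{-1}$ from part 4, and sample covariances $S_k,S_k'$ from parts 5 and 6. Define

$$P=E\hat P,\qquad \hat G_{kl}=\tau(S_k\hat PS_l'H).$$

We claim that $P$ is aligned. Let $X$ be the $p\times N_A$ data matrix behind $\hat P$. Since $\Sigma_k\succeq I/\kappa$, we may write $X=\kappa^{-1/2}X_0+Y$, with $X_0$ standard Gaussian and independent of $Y$. Projecting the rows onto $N_A-p$ directions in the kernel of $Y$ shows that $\kappa XX^\top$ dominates a standard Wishart matrix with $N_A-p$ degrees of freedom.

A standard Gaussian $p\times\ell$ matrix with $\ell\ge p+4$ has pseudoinverse norm above $te\sqrt\ell/(\ell-p+1)$ with probability at most $t^{-(\ell-p)}$ for $t\geq 1$ (Halko et al., 2011, Proposition 10.4). Hence $E\|\hat P\|^3\le C$. Jensen's inequality gives $P\succeq M_A^{-1}$.

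Finally, $F^{-1}X$ has independent centered Gaussian entries, so changing the sign of one row preserves its law. This operation reverses the off-diagonal entries in the corresponding row of $F^\top\hat PF$. Those entries therefore have mean zero, which proves the claim. Thus $G=E\hat G$ satisfies (4) exactly, although $P\ne M_A^{-1}$.

We need two bounds on $\hat G$. For a fixed matrix $Q$,

$$\operatorname{Var}\tau(S_kQ)\le\frac{C\|Q\|_\tau^2}{np},\qquad E\|S_k-\Sigma_k\|_\tau^2\le\frac{Cp}{n},\qquad \operatorname{Var}\tau(\hat PQ)\le\frac{C\|Q\|_\tau^2}{N_Ap}. \tag{6}$$

The first two are Gaussian fourth-moment computations. The third is the Poincaré inequality, because the gradient of $\tau(\hat PQ)$ in $X$ has squared norm at most $4\|\hat P\|^3\|Q\|_\tau^2/(N_Ap)$.

For fixed weights with $|w_l|\le C_\eta/K$, put $S_w'=\sum_lw_lS_l'$ and $M_w=ES_w'$. Then $E\|S_w'\|_\tau^2\le C_\eta(1+p/N)\le C_\eta$, and

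$$\sum_lw_l(\hat G_{kl}-G_{kl})=\tau\big((S_k-\Sigma_k)\hat PS_w'H\big)+\tau\big(\Sigma_k\hat P(S_w'-M_w)H\big)+\tau\big(\Sigma_k(\hat P-P)M_wH\big).$$

Independence and (6) give the first bound,

$$E\Big[\sum_lw_l(\hat G_{kl}-G_{kl})\Big]^2\le\frac{C_\eta}{np}. \tag{7}$$

For the second bound, condition on $\hat P$ satisfying $\|\hat P-M_A^{-1}\|\le C\eta$. By (6), $\hat G_{kl}$ then has standard deviation at most $C(1/n+1/\sqrt{np})$. Applying (2) as in Step 1, with high probability

$$\max_{k,l}\big|\hat G_{kl}-\tau(\Sigma_kM_A^{-1}\Sigma_lH)\big|\le C\eta. \tag{8}$$

Now put $\beta=\mathbf 1_B/|B|-\mathbf 1_A/|A|$ and define

$$(\mathcal Tx)_k=\sum_l\beta_lG_{kl}(x_k-x_l).$$

Define $\hat{\mathcal T}$ from $\hat G$ in the same way. Identity (4) can be rewritten as
$$(v_k-v_b)G_{kb}-(v_k-v_a)G_{ka}=(v_a-v_b)G_{ab}.$$
Averaging over $a\in A$ and $b\in B$ shows that $\mathcal Tv$ is a constant vector. Let $x^*$ be the affine image of $v$ with mean $0$ on $A$ and mean $1$ on $B$, so that $\mathcal Tx^*=\mu^*\mathbf 1$ for some $\mu^*$. The estimator solves the least squares problem

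$$\min_{x,\mu}\ \|\hat{\mathcal T}x-\mu\mathbf 1\|_2\qquad\text{s.t.}\quad \operatorname{mean}_Ax=0,\quad\operatorname{mean}_Bx=1.$$

Put $z=\hat x-x^*$ and $\rho=\hat{\mathcal T}z-(\hat\mu-\mu^*)\mathbf 1$. Optimality gives $\|\rho\|_2\le2\|(\hat{\mathcal T}-\mathcal T)x^*\|_2$. Applying (7) with $w_l=\beta_l(x_k^*-x_l^*)$ for each $k$, we obtain $E\|\rho\|_2^2\le C_\eta K/(np)$.

To pass from $\rho$ to $z$, write $[z]=\operatorname{mean}_A|z|+\operatorname{mean}_B|z|$. By (3), (5) and (8), the number $D_k=\sum_l\beta_l\hat G_{kl}$ lies in $[c,C]$, and $\hat G_{kl}$ varies by at most $C\eta$ as $l$ ranges over either bin. Since $z$ has mean zero on both bins,

$$\big|D_kz_k-(\hat\mu-\mu^*)-\rho_k\big|\le C\eta[z].$$

Divide by $D_k$ and average over $A$. This gives $|\hat\mu-\mu^*|\le C[\rho]+C\eta[z]$, and hence $[z]\le C[\rho]+C\eta[z]$. For small $\eta$ it follows that $[z]\le C[\rho]$ and $|z_k|\le C(|\rho_k|+[\rho])$. Because the bins are heavy, $\|z\|_2\le C_\eta\|\rho\|_2$.

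Summing over the boundedly many groups and using Markov's inequality proves the bound. For fixed $\kappa,\delta$, Steps 1, 2 and 5 take polynomial time. □

*Proof of the lower bounds in Theorems 1 and 2.* Constants in the three constructions below are absolute.

Consider vectors $t\in\mathbb R^K$ equal to $-1$ on the first $\lfloor K/3\rfloor$ coordinates and to $1$ on the last $\lfloor K/3\rfloor$, with middle coordinates in $[-1/4,1/4]$. Let $u(t)$ be $t$ centered and normalized. If $\bar u_-$ and $\bar u_+$ are the means of $u=\pm u(t)$ on the two outer sets, then

$$t=\frac{2u-(\bar u_++\bar u_-)\mathbf 1}{\bar u_+-\bar u_-},\qquad |\bar u_+-\bar u_-|\ge\frac2{\sqrt K}.$$

Subtracting this formula for two such vectors gives

$$\operatorname{dist}(u(t),u(t'))\ge c\|t-t'\|_2/\sqrt K. \tag{9}$$

*The bound $c/\sqrt{np}$.* Take $\Omega_k=(1+t_k/4)I$, with the middle coordinates independent and uniform on $\{\pm c/\sqrt{np}\}$. These models belong to $\mathcal P$. Changing one sign moves the law of the data by at most $0.2$ in total variation. By Assouad's lemma, any estimator gets on average at least $40\%$ of the signs wrong. It therefore gets at least $20\%$ wrong with probability at least $1/4$. Applying this to the sign pattern nearest to $\hat U$, and using (9), gives $\mathcal E\ge c/\sqrt{np}$ for every $N$.

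This also proves the lower bound in Theorem 1(b) when $c_0p<N\le C_0p$, for any fixed $c_0>0$, because then $\Lambda\asymp\log p$.

*The bound $e^{-C\Lambda}$ for $N\le c_0p$.* Put

$$\bar N=\max(N,\sqrt p),\qquad m=\Big\lceil\frac{12\log p}{\log(p/\bar N)}\Big\rceil\le C\Lambda.$$

Apply Lemma 2 with $v=(-1,0,1)$, and let $v'=(-1,\epsilon,1)$. The trace vectors $\mathbf t(Q_0,v')$ and $\mathbf t(Q_0,v)$ differ by at most $C^m\epsilon$. For $\epsilon=C_2^{-m}$ with $C_2$ large, the lemma therefore supplies $Q$ with

$$\mathbf t(Q,v)=\mathbf t(Q_0,v').$$

The block size satisfies $p_1\le C^m\le p/2$ if $c_0$ is small. For each of the two triples of covariances, take the direct sum of $\lfloor p/(2p_1)\rfloor$ copies and pad with the identity to size $p$. Conjugate the three matrices by one Haar orthogonal matrix. Assign them to the first, middle and last sets of categories.

On each copy the precisions have the form $Q^{-1}+v_jQ^{-1/2}\Delta Q^{-1/2}$, or the same with $Q_0,v'$. The copies occupy at least $p/4$ coordinates. Thus every realization belongs to $\mathcal P$, with $R=1$. By Lemma 3, the two laws of the data are within

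$$Cp^2(C\bar N/p)^{m/2}\le Cp^2(\bar N/p)^{m/4}\le C/p$$

in total variation. Their loadings do not depend on the rotation and are $c\epsilon$ apart by (9). Le Cam's two-point argument gives $\mathcal E\ge c\epsilon\ge e^{-C\Lambda}$.

*Theorem 2(b).* Use six equally frequent types with $v=(-3,-2,-1,1,2,3)$. For $i=1,2$, append to the block of Lemma 2 one coordinate with precision $1+\epsilon v_j\mathbf 1\{|v_j|=i\}$. Configuration $i$ then has two centered groups, $\{|v_j|=i\}$ and its complement.

The contributions of the appended coordinate to the two trace vectors differ by at most $C^m\epsilon$. For $\epsilon=C_2^{-m}$, Lemma 2 lets us cancel this difference by using a suitable $Q$ in one configuration and $Q_0$ in the other. Copy, pad and rotate as before.

On each copy the two group directions are $\Theta\oplus\epsilon$ and $\Theta\oplus0$, for some $\Theta$ with $\|\Theta\|_F\ge\epsilon$. Each category is at Frobenius distance at least $\epsilon/\sqrt2$ from the other group's line on that copy. So the separation in (A3) is at least $c\epsilon/\sqrt{p_1+1}\ge C_3^{-m}$. Conditions (A1) and (A2) hold as before.

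Take $m=\lfloor\log(1/\delta)/\log C_3\rfloor$, which is at least $6$ for small $\delta_0$. If $N\le p^{1-5/m}$, Lemma 3 bounds the total variation by $O(p^{-1/2})$ for fixed $\delta$. Under every labeling, the two partitions disagree on at least $K/3$ categories. The two-point argument completes the proof. □

## 2 Hard Constraint

We now add to (1) the sparsity constraint of Hu (2021), in the form

$$\|\Theta_r\|_0\le pd,\qquad r=0,1,\dots,R.$$

**Notations.**

1. Let $\mathcal P_d\subset\mathcal P$ be the models satisfying this constraint, and let $\mathcal E_d$ be their minimax error.
2. Fix $\alpha\in(0,1]$, and let $d$ be an integer with $p^\alpha\le d\le p$.

**Theorem 3.** *Assume (S), with $p_0$ also depending on $\alpha$.*

*(a) There is $c_\alpha>0$ such that $N\le c_\alpha d$ implies $\mathcal E_d\ge\exp\{-C\log p/\log(d/N)\}$.*

*(b) If $p\to\infty$ and $N/(d\log p)\to\infty$, then $\mathcal E_d\to0$.*

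**Remark 4.** For polynomially large $d$, the total sample size needed for consistent loadings over $\mathcal P_d$ is thus $d^{1+o(1)}$. We do not determine the exact rate in this class, and the estimator in (b) is not claimed to be efficient.

*Proof.* (a) Repeat the one-group construction in dimension $d$, with $\bar N=\max(N,\sqrt d)$ and $m=\lceil12\log p/\log(d/\bar N)\rceil$. For small $c_\alpha$ we still have $p_1\le d/2$. Place $\lfloor p/d\rfloor$ independently rotated copies on the diagonal and pad with the identity. The resulting models belong to $\mathcal P_d$. The total variation is at most $(p/d)Cd^2(\bar N/d)^{m/4}\le C/p$, and the loadings are at least $cC_2^{-m}$ apart. Since $m\le C\log p/\log(d/N)$, the claim follows.

(b) Fix a small $\eta$ and form the bins of Step 1. For a heavy bin $A$, use fresh data to define $W_A$ as a minimizer of $\langle S_A,W\rangle-\log\det W$, subject to $\|W\|_0\le2pd$ and $I/\kappa\preceq W\preceq\kappa I$. For $k\in A$, the matrix $\Omega_k$ is feasible. Strong convexity gives

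$$\frac{\|W_A-\Omega_k\|_F}{2\kappa^2}\le\|\Sigma_k-M_A\|_F+2\sqrt{pd}\,\|S_A-M_A\|_{\max}.$$

Bernstein's inequality then yields $\|W_A-\Omega_k\|_\tau\le C\eta+C_\eta\sqrt{d\log p/N}$ with high probability.

Run Step 2 with these matrices, estimating $\mathcal J_k$ by substituting a fresh $S_k$ for $\Sigma_k$. By (2) and (6), the error is uniformly $o(1)$. So the groups are recovered, and the matrix $W_{A,t}$ that minimizes the estimate of $\mathcal J_k$ is within $C\eta$ of $\Omega_k$ in $\|\cdot\|_\tau$.

Within a group, center these estimates and stack their vectorizations as rows. The result is within $C\eta\sqrt{Kp}$ in Frobenius norm of $u_{\cdot r}\operatorname{vec}(\Theta_r)^\top$, whose norm is at least $\delta\sqrt{Kp}$. Its leading left singular vector is therefore within $C\eta$ of $\pm u_{\cdot r}$. Since $\eta$ was arbitrary, $\mathcal E_d\to0$. □

## 3 Known Intercept

Finally, take one group, $\Omega_k=\Theta_0+u_k\Theta_1$, with $\Theta_0$ known and with no sparsity constraint.

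**Notations.**

1. Define $v_k$, $\gamma$ and $\lambda_i$ as in Section 1. Put $\tilde\Sigma_k=\Theta_0^{1/2}\Sigma_k\Theta_0^{1/2}$, and transform $S_k$ to $\tilde S_k$ in the same way.
2. For an array $x$, let $|x|_{\rm rms}$ be the root mean square of its entries.

**Theorem 4.** *Suppose that $R=1$, that (A1) and (A2) hold, and that $\Theta_0$ is known. For all $n,p\ge1$ and $K\ge3$, there is an estimator with*
$$E\operatorname{dist}(\hat u,u)\le C\Big(\frac1n+\frac1{\sqrt{np}}\Big).$$

**Remark 5.** The lower bound in Theorem 1 also uses only one group. For $K=3$, not knowing the intercept therefore raises the sample size needed for consistency from $n\to\infty$ to $n\ge p^{1-o(1)}$.

*Proof.* Put

$$L_{kl}=\tau\big((I-\tilde\Sigma_k)\tilde\Sigma_l\big)=v_kg(v_k,v_l),\qquad g(s,t)=\frac1p\sum_i\frac{\lambda_i}{(1+s\lambda_i)(1+t\lambda_i)}.$$

The function $g$ is symmetric and decreases at rate at least $c$ in each argument on $[\min v,\max v]$. Define

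$$(\mathcal Sx)_{kl}=x_kL_{lk}-x_lL_{kl}=g(v_k,v_l)(x_kv_l-x_lv_k).$$

Then $\mathcal Sv=0$. We claim that $|\mathcal Sx|_{\rm rms}\ge c$ whenever $x\perp\mathbf 1$, $x\perp v$ and $|x|_{\rm rms}=1$.

Suppose $\epsilon=|\mathcal Sx|_{\rm rms}\le1$. Let $a_\pm$ be the average of $x_l/v_l$ over $\{l:\pm v_l\ge\gamma\}$. Each of these sets has at least $cK$ members, so $|a_\pm|\le C$. Let $V=\{k:g(v_k,0)\le0\}$. We have $|g(v_k,v_l)|\ge c$ if $k\in V$ and $v_l\ge\gamma$, and also if $k\notin V$ and $v_l\le-\gamma$. Averaging over such $l$ gives

$$|x-a_+v\mathbf 1_V-a_-v\mathbf 1_{V^c}|_{\rm rms}\le C\epsilon.$$

By monotonicity, $v$ has one sign on $V$ or on $V^c$. Suppose it is $V$; the other case is symmetric. The vector $y=(a_+-a_-)v\mathbf 1_V$ is bounded and has one sign. Its mean is $O(\epsilon)$, because $x$ and $v$ are centered. Hence $|y|_{\rm rms}\le C\sqrt\epsilon$ and $|x-a_-v|_{\rm rms}\le C\sqrt\epsilon$. Since $x\perp v$, this forces $\epsilon\ge c$, which proves the claim.

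Only the entries $L_{kl}$ with $k\ne l$ enter $\mathcal S$. Their estimates $\tau((I-\tilde S_k)\tilde S_l)$ are unbiased, with standard deviation at most $C(1/n+1/\sqrt{np})$ by Lemma 1. Let $\hat x$ minimize $|\hat{\mathcal S}x|_{\rm rms}$ over centered $x$ with $|x|_{\rm rms}=1$ and $\|x\|_\infty\le\kappa/\delta$. The vector $v/|v|_{\rm rms}$ is feasible, so $E|\mathcal S\hat x|_{\rm rms}\le C(1/n+1/\sqrt{np})$. Apply the claim to the component of $\hat x$ orthogonal to $v$, and take $\hat u=\hat x/\sqrt K$. □

It remains to prove the three lemmas. The first bounds the variance of the cycle statistics with a constant that is only exponential in the length of the cycle.

**Lemma 1.** *Suppose $\|\Sigma_k\|\le\kappa$ for all $k$. Let $A_1,\dots,A_j$, with $j\le p$, be nonempty sets of categories, each category contributing the same number of observations. Let $N_a$ be the number of observations from $A_a$, and put*

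$$\hat\tau=\frac1{N_1\cdots N_j}\sum\tau\big(x_{s_1}x_{s_1}^\top\cdots x_{s_j}x_{s_j}^\top\big),$$

*where the sum runs over distinct observations $s_1,\dots,s_j$, with $s_a$ taken from $A_a$. Then*

$$|E\hat\tau-\tau(M_{A_1}\cdots M_{A_j})|\le\sum_{a<b}\frac{\kappa^j}{\max(N_a,N_b)},\qquad \operatorname{sd}(\hat\tau)\le\frac{C_\kappa^j}{p}\Big[\prod_{a=1}^j\Big(1+\sqrt{\frac p{N_a}}\Big)-1\Big].$$

*Proof.* In the expansion of $\tau(M_{A_1}\cdots M_{A_j})$ over tuples of observations, each term has size at most $\kappa^j$. The proportion of tuples with $s_a=s_b$ is at most $1/\max(N_a,N_b)$. This bounds the bias.

Expand the covariance of two summands by Wick's formula. An observation shared by both summands is paired either within each summand, or across them in one of two orientations. The term without cross pairings cancels against the product of the means. Every other term is specified by position sets $E,E'\subset[j]$ of equal size $i\ge1$, a bijection between them, and $i$ orientations.

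Such a term is $p^{-2}$ times a product of $\ell$ traces containing $2j$ covariance factors in total. It is therefore at most $\kappa^{2j}p^{\ell-2}$ in absolute value. The proportion of pairs of tuples for which it occurs is at most $\prod_{a\in E}N_a^{-1/2}\prod_{a\in E'}N_a^{-1/2}$.

Let $W$ be a symmetric Gaussian $p\times p$ matrix with $E[W_{ab}W_{cd}]=\mathbf 1\{a=c,b=d\}+\mathbf 1\{a=d,b=c\}$. The same bijection and orientations contribute exactly $p^\ell$ to the Wick expansion of $\operatorname{Var}(\operatorname{tr}W^i)$, all of whose terms are nonnegative. By the Poincaré inequality,

$$\sum_{\text{bijections, orientations}}p^\ell\le\operatorname{Var}(\operatorname{tr}W^i)\le2i^2E\operatorname{tr}W^{2i-2}\le(Cp)^i.$$

Consequently

$$\operatorname{Var}\hat\tau\le\frac{\kappa^{2j}}{p^2}\sum_{i=1}^j(Cp)^i\Big(\sum_{|E|=i}\prod_{a\in E}N_a^{-1/2}\Big)^2,$$

which implies the stated bound. □

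For a word $w=(w_1,\dots,w_\ell)$ over $[J]$ and symmetric matrices $Y_1,\dots,Y_J$, write $w(Y)=Y_{w_1}\cdots Y_{w_\ell}$. Let $\mathcal W_m$ be the space of real arrays indexed by the words of lengths $1,\dots,m$ and invariant under rotation and reversal of words. The trace vector $(\operatorname{tr}w(Y))_w$ always belongs to $\mathcal W_m$. The next lemma shows that collinearity of the inverses imposes no equation on this vector.

**Lemma 2.** *Fix distinct $v_1,\dots,v_J\in[-3,3]$, with $J\le6$. There is $C=C(v)$ such that, for every $m\ge1$, there exist a size $p_1\le C^m$, a diagonal $p_1\times p_1$ matrix $\Delta$ with diagonal entries in $[0.001,0.006]$, and a symmetric $Q_0$ with $\|Q_0-I\|\le0.01$, having the following property. Let $\mathbf t(Q,v)\in\mathcal W_m$ be the trace vector of the matrices*

$$Q^{1/2}(I+v_j\Delta)^{-1}Q^{1/2},\qquad j\in[J].$$

*Every $y\in\mathcal W_m$ with $\|y-\mathbf t(Q_0,v)\|_\infty\le C^{-m}$ equals $\mathbf t(Q,v)$ for some symmetric $Q$ with $\|Q-I\|\le0.02$.*

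For such $Q$ and any loadings in $[-3,3]$, these matrices are within $1/16$ of the identity.

*Proof.* We use Chebyshev's growth bound. A polynomial of degree at most $m$ that is bounded by $1$ on a ball in a real normed space is bounded by $(2\lambda)^m$ on the concentric ball that is $\lambda\ge1$ times as large.

First work in dimension $Jm$, with $\Delta=\operatorname{diag}(b_1,\dots,b_J)\otimes I_m$ and $b_i=i/1000$. The coordinates
$$\mathbf t_w(Q)=\operatorname{tr}\prod_iQ(I+v_{w_i}\Delta)^{-1}$$
are polynomials in the symmetric matrix $Q$. Let $\mathcal V$ be the compact set of directional derivatives $D\mathbf t(Q)[E]$ with $\|Q-I\|\le0.01$ and symmetric $E$, $\|E\|\le1$. We claim that

$$\|a\|_\infty\le C^m\max_{y\in\mathcal V}|\langle a,y\rangle|\qquad\text{for all }a\in\mathcal W_m. \tag{10}$$

Suppose the maximum is at most $1$. Put $g(Q)=\langle a,\mathbf t(Q)\rangle$ and $\varphi(Y)=\sum_wa_w\operatorname{tr}w(Y)$. Apply the growth bound to the derivatives of $g$, and integrate from $g(0)=0$. This gives $|g(Q)|\le C^m$ for $\|Q\|\le12$.

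Take symmetric $m\times m$ matrices $P_i$ with $\|P_i-I\|\le1$. Put $V=[P_1^{1/2},\dots,P_J^{1/2}]$ and $Q=V^\top V$, so that $\|Q\|\le12$. Cyclicity of the trace gives

$$g(Q)=\varphi(Y),\qquad Y_j=\sum_{i=1}^J\frac{P_i}{1+v_jb_i}.$$

The Cauchy-type matrix $(1/(1+v_jb_i))_{j,i}$ is invertible. Applying the growth bound to $\varphi(Y)$ as a polynomial in $(P_i)$, we obtain $|\varphi(Y)|\le C^m$ for all symmetric $m\times m$ tuples with $\|Y_j\|\le2$.

Fix a word $w$ of length $\ell$. For $x\in[-1,1]^\ell$ take

$$Y_j(x)=\sum_{i:\,w_i=j}x_i(e_ie_{i+1}^\top+e_{i+1}e_i^\top),$$

with indices modulo $\ell$. A closed walk that uses every edge of this cycle once spells a rotation of $w$ or of its reversal. So the coefficient of $x_1\cdots x_\ell$ in $\varphi(Y(x))$ is $2\ell a_w$.

The coefficients of a univariate polynomial of degree at most $m$ are bounded by $C^m$ times its maximum on $[-1,1]$. Hence the degree-$\ell$ homogeneous part of $\varphi(Y(x))$ is bounded by $C^m$ on the cube. Averaging it against $x_1\cdots x_\ell$ over sign vectors isolates $2\ell a_w$. This proves (10).

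By (10), $\mathcal V$ spans $\mathcal W_m$, whose dimension $L$ is at most $C^m$. Choose $y_i=D\mathbf t(Q_i)[E_i]\in\mathcal V$, $i\in[L]$, to maximize the absolute determinant. By Cramer's rule, every element of $\mathcal V$ is a combination of the $y_i$ with coefficients in $[-1,1]$. Therefore (10) shows that the map $s\mapsto\sum_is_iy_i$ has an inverse of norm at most $C^m$.

Take the direct sum of $L$ blocks, with $Q_0=\bigoplus_iQ_i$, and define

$$\Phi(s)=\sum_{i=1}^L\mathbf t(Q_i+s_iE_i),\qquad \|s\|_\infty\le0.01.$$

Then $\|\Phi'(0)^{-1}\|\le C^m$, and $\Phi'$ is $C^m$-Lipschitz. After enlarging $C$, for $\|y-\Phi(0)\|_\infty\le C^{-m}$ the map $s\mapsto s-\Phi'(0)^{-1}(\Phi(s)-y)$ is a contraction of a small ball about $0$ into itself. Its fixed point gives the required $Q=\bigoplus_i(Q_i+s_iE_i)$. □

The last lemma shows that, after a random rotation, a sample much smaller than the dimension reveals only traces of short words.

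**Lemma 3.** *Let $\Gamma_s,\Gamma_s'$, $s\in[N]$, be symmetric matrices of size $p'\le p/2$, each within $1/16$ of the identity. Suppose that $\operatorname{tr}w(\Gamma)=\operatorname{tr}w(\Gamma')$ for all words of length at most $m$, where $m\ge1$. Draw a Haar orthogonal matrix $O$, and then independent $x_s\sim\mathcal N_p(0,O(\Gamma_s\oplus I)O^\top)$. Let $\mathbb P$ be the law of $(x_1,\dots,x_N)$, and define $\mathbb P'$ from $\Gamma'$ in the same way. Then, for an absolute constant $C$,*

$$\operatorname{TV}(\mathbb P,\mathbb P')\le CpN\Big(\frac{C(N+m)}p\Big)^{(m+1)/2}.$$

*Proof.* We may assume that the right side is below $1$, and in particular that $N+1\le p/8$. Given its $N\times N$ Gram matrix, the sample has the same conditional law under $\mathbb P$ and $\mathbb P'$. It suffices to compare the Gram matrices.

Their laws are $\omega*\nu$ and $\omega*\nu'$. Here $\omega$ is the standard Wishart law with $q=p-p'$ degrees of freedom, and $\nu,\nu'$ are the Gram laws of the nonidentity blocks. We construct $f$ close to $1$ such that $(f\omega)*\nu=\omega*\nu'$.

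For $T\succeq0$, put $Z=(I+T)^{-1}-I$. Let $D=\bigoplus_s(\Gamma_s-I)$, and define $D'$ likewise. Then

$$\int e^{-\langle T,G\rangle/2}\,d\nu(G)=\det(I+T)^{-p'/2}\det\big(I-(Z\otimes I)D\big)^{-1/2}.$$

The ratio of the transforms of $\nu'$ and $\nu$ is thus $e^{h(Z)}$, where

$$h(Z)=\sum_{\ell\ge1}\frac{\operatorname{tr}\big[((Z\otimes I)D')^\ell\big]-\operatorname{tr}\big[((Z\otimes I)D)^\ell\big]}{2\ell}.$$

This function is bounded and holomorphic on $\mathbb D$, the set of complex symmetric $N\times N$ matrices of norm less than $1$. The terms with $\ell\le m$ vanish by hypothesis. If $\sigma_i$ are the singular values of $Z$, Hölder's inequality for Schatten norms gives

$$|h(Z)|\le\frac p2\sum_{i=1}^N(\sigma_i/16)^{m+1}. \tag{11}$$

Let $\mu$ be the probability measure on $\mathbb D$ with density proportional to $\det(I-Z\bar Z)^a$, where $a=q/2-N-1\ge p/8$. For $q/2>N$, the space $\mathcal H$ of holomorphic functions in $L^2(\mu)$ has reproducing kernel

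$$\mathcal K(Z,W)=\det(I-Z\bar W)^{-q/2}$$

(Hua, 1963; Faraut and Korányi, 1994, Chapter XIII).

For real $Z\in\mathbb D$, let $k_Z$ be the density, relative to $\omega$, of the Wishart law with $q$ degrees of freedom and scale $I+Z$. That is,
$$k_Z(G)=\det(I+T)^{q/2}e^{-\langle T,G\rangle/2},\qquad I+T=(I+Z)^{-1}.$$
A Gaussian integral gives $\int k_Zk_W\,d\omega=\mathcal K(Z,W)$.

The functions $\mathcal K(\cdot,W)$ with real $W$ span a dense subspace of $\mathcal H$, since a holomorphic function that vanishes at all real points is zero. Therefore $\mathcal K(\cdot,W)\mapsto k_W$ extends to an isometry from $\mathcal H$ into complex $L^2(\omega)$. It maps $1$ to $1$. Let $f$ be the image of $e^h$. Then $\int fk_Z\,d\omega=e^{h(Z)}$ for real $Z$, so $(f\omega)*\nu$ and $\omega*\nu'$ have the same Laplace transform. Consequently

$$\operatorname{TV}(\mathbb P,\mathbb P')\le\|f-1\|_{L^1(\omega)}\le\|f-1\|_{L^2(\omega)}=\|e^h-1\|_{L^2(\mu)}. \tag{12}$$

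To bound this norm, note that

$$-\log\det(I-Z\bar Z)-\|Z\|_F^2=\sum_{\ell\ge2}\frac1\ell\sum_i\sigma_i^{2\ell}$$

is convex. The Prékopa–Leindler inequality, applied as in Maurey (1991), therefore gives

$$\int e^{a\,d_F(Z,\mathcal A)^2/2}\,d\mu\le\frac1{\mu(\mathcal A)} \tag{13}$$

for every Borel set $\mathcal A$, where $d_F$ is Frobenius distance.

Apply (13) to half-spaces through the origin. For complex unit vectors $x,y$, it gives $\mu(\operatorname{Re}x^\top Zy>t)\le2e^{-at^2/2}$. A union bound over $1/4$-nets shows that $\mathcal A=\{\|Z\|\le t_0\}$ has measure at least $1/2$ for $t_0=C\sqrt{N/p}$.

Put $\varrho=d_F(Z,\mathcal A)$. Then $\sum_i(\sigma_i-t_0)_+^2\le\varrho^2$, and (13) gives $\int e^{p\varrho^2/16}d\mu\le2$. Since $\sigma_i\le1$ and $\sigma_i\le2\max\{t_0,(\sigma_i-t_0)_+\}$, inequality (11) yields

$$|h|\le pNt_0^{m+1}+\frac p{128}\min(\varrho^2,\varrho^{m+1}).$$

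The first term is at most $1$ by our initial reduction. Hence $\int e^{4|h|}d\mu\le C$, and

$$\|h\|_{L^4(\mu)}\le pNt_0^{m+1}+p(Cm/p)^{(m+1)/2}.$$

Insert $|e^h-1|\le|h|e^{|h|}$ into (12) and apply Cauchy–Schwarz. □
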